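# A short proof of the exact subdifferential formulas for a minimal time function

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $S$ be a closed set and $U$ a bounded convex set in a real normed space. We give a short proof of the formulas of Sun and He for the Fréchet and proximal subdifferentials of the associated minimal time function at points outside $S$ where it is finite. Both formulas follow from one elementary inequality. The proof is self-contained and assumes neither calmness nor that the origin is an interior point of $U$.

**Keywords** Minimal time function · Subdifferential · Normal cone

## 1 Introduction

Throughout, $X$ is a real normed space, $S\subset X$ is nonempty and closed, and $U\subset X$ is nonempty, bounded and convex. With the Minkowski function $\rho_U(v):=\inf\{t>0: v\in tU\}$ and the convention $\inf\emptyset=\infty$, the minimal time function is

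$$
\Gamma(y)=\Gamma_{S|U}(y):=\inf_{s\in S}\rho_U(s-y)=\inf\{t>0: y\in S-tU\},\qquad y\in X. \tag{1.1}
$$

Taking for $U$ the closed unit ball gives the distance function $\mathbf d_S$, and taking $U=\{0\}$ gives the indicator function of $S$.

At a point $x\notin S$ with $\Gamma(x)<\infty$, the subgradients of $\Gamma$ are those normals to the sublevel set $\{\Gamma\le\Gamma(x)\}$ that are suitably normalized by the support function of $U$. Colombo and Wolenski [1,2] proved this in Hilbert spaces when $0\in\operatorname{int}U$. Jiang and He [5] worked in normed spaces without interiority, but needed calmness of $\Gamma$ at $x$ to show that every normalized normal is a subgradient. Sun and He [9, Theorems 3.1 and 4.1] removed calmness in both the Fréchet and the proximal case. Nam and Cuong [7, Theorem 5.2] adapted their argument to $\varepsilon$-subgradients. More general minimal time functions are studied in [4,8]. We have not examined the proofs in those two papers, and the comparison below is with [7,9].

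To verify the subgradient inequality at a point $y$ near $x$, the proofs in [7,9] move $y$ for a time close to $|\Gamma(y)-\Gamma(x)|$. The resulting point must stay near $x$, so they first need the one-sided calmness estimate $\Gamma(x)-\Gamma(y)\le k\|y-x\|$. They obtain it from an auxiliary step of length $O(\|y-x\|)$. In the Fréchet case this step is located by an intermediate value argument. In the proximal case, [9] locates it by solving a quadratic inequality.

This paper proves the same two formulas without that stage. For a candidate subgradient $\xi$, we move $y$ for the signed time $\varepsilon-\langle\xi,y-x\rangle$, where $\varepsilon<\|y-x\|$ is the positive error allowed in the subgradient inequality. This time does not involve $\Gamma(y)$ and is automatically $O(\|y-x\|)$. A single step then gives an estimate that serves both subdifferentials. The inequality behind this step also gives the opposite inclusions, which [9] quotes from [5].

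The two motions used in Lemma 2.1 are standard; see [6, Propositions 3.1 and 3.2] and [3, Lemmas 4.3 and 4.4]. So is the use of a quadratic slack to normalize a subgradient; see the proof of [3, Theorem 4.5]. Our contribution is the choice of time above and the use of one signed inequality for all four inclusions.

Section 2 fixes notation and proves this inequality. Section 3 treats the Fréchet subdifferential and Section 4 the proximal one.

## 2 Preliminaries

Let $X^*$ be the topological dual of $X$, and fix $M>0$ with $\|u\|\le M$ for all $u\in U$. For $\xi\in X^*$ and $c\ge 0$, write

$$
\Im_U(\xi):=\sup_{u\in U}\langle\xi,u\rangle,\qquad S(c):=\{z\in X:\Gamma(z)\le c\}.
$$

Given $f:X\to(-\infty,\infty]$ finite at $x$, consider the condition

$$
f(y)-f(x)\ge\langle\xi,y-x\rangle-\sigma\|y-x\|^p\quad\text{for all } y \text{ in some neighborhood of } x. \tag{2.1}
$$

The Fréchet subdifferential $\partial^F f(x)$ consists of the $\xi\in X^*$ that satisfy (2.1) with $p=1$ for every $\sigma>0$. The proximal subdifferential $\partial^P f(x)$ consists of those that satisfy it with $p=2$ for some $\sigma>0$. When $f$ is the indicator function of a set $A\ni x$, these are the normal cones $N^F_A(x)$ and $N^P_A(x)$. Clearly $\partial^Pf(x)\subset\partial^Ff(x)$ and $N^P_A(x)\subset N^F_A(x)$.

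By (1.1), $M\Gamma\ge\mathbf d_S$, so $\Gamma>0$ outside $S$.

In proving Theorems 3.1 and 4.1 we may assume that $0\in U$. Indeed, $V:=\{\lambda u:0\le\lambda\le1,\ u\in U\}$ is bounded and convex and contains $U\cup\{0\}$. If $y\notin S$ and $y+t\lambda u\in S$ with $t>0$, $\lambda\in[0,1]$ and $u\in U$, then $\lambda>0$, so $\Gamma_{S|U}(y)\le t\lambda\le t$. Hence $\Gamma_{S|V}=\Gamma_{S|U}$ on the open set $X\setminus S$. Replacing $U$ by $V$ therefore changes neither the subdifferentials nor the normal cones to the sublevel sets at points outside $S$. It also preserves the condition $\Im_U(-\xi)=1$, because $\Im_V=\max\{0,\Im_U\}$.

**Lemma 2.1** *Suppose that $0\in U$. Let $y\in X$, $t\in\mathbb R$ and $c>0$ satisfy $\Gamma(y)+t<c$. Then, for every $\xi\in X^*$,*

$$
t\,\Im_U(-\xi)\le\sup\{\langle\xi,z-y\rangle: z\in S(c),\ \|z-y\|\le M|t|\}. \tag{2.2}
$$

*Proof* Since $U$ is convex and contains $0$, the sets $\tau U$ increase with $\tau>0$. Thus $\Gamma(y)<c-t$ gives $y=s-(c-t)u$ for some $s\in S$ and $u\in U$.

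If $t\le0$, take $z:=y-tu=s-cu\in S(c)$. Then $\langle\xi,z-y\rangle=t\langle-\xi,u\rangle\ge t\,\Im_U(-\xi)$.

If $t>0$, then for every $v\in U$ convexity gives

$$
z:=y-tv=s-\big((c-t)u+tv\big)\in S-cU\subset S(c),
$$

and the supremum over $v$ of $\langle\xi,z-y\rangle=t\langle-\xi,v\rangle$ is $t\,\Im_U(-\xi)$.

In both cases $\|z-y\|\le M|t|$. □

## 3 The Fréchet subdifferential of the minimal time function

We first show that the error in the normal cone inequality controls the error in the subgradient inequality. Given $x\notin S$ with $r:=\Gamma(x)<\infty$, and given $\xi\in X^*$, put

$$
\omega(\delta):=\sup\{\langle\xi,z-x\rangle: z\in S(r),\ \|z-x\|\le\delta\},\qquad\delta\ge0.
$$

Since $x\in S(r)$, we have $\omega\ge0$. By the definitions, as $\delta\downarrow0$,

$$
\omega(\delta)=o(\delta)\ \text{ if }\xi\in N^F_{S(r)}(x),\qquad \omega(\delta)=O(\delta^2)\ \text{ if }\xi\in N^P_{S(r)}(x). \tag{3.1}
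$$

**Lemma 3.1** *Suppose that $0\in U$, $x\notin S$ and $r:=\Gamma(x)<\infty$. Let $\xi\in N^F_{S(r)}(x)$ satisfy $\Im_U(-\xi)=1$, and put $C:=1+M(1+\|\xi\|)$. Then, for all $y$ near $x$,*

$$
\Gamma(y)-r\ge\langle\xi,y-x\rangle-\omega(C\|y-x\|). \tag{3.2}
$$

*Proof* The case $y=x$ is trivial. By (3.1), $\omega(Cd)<d$ whenever $d:=\|y-x\|>0$ is small enough. For such $y$, take any $\varepsilon$ with $\omega(Cd)<\varepsilon<d$ and set

$$
t:=\varepsilon-\langle\xi,y-x\rangle .
$$

Then $|t|\le(1+\|\xi\|)d$, so $\|z-y\|\le M|t|$ implies $\|z-x\|\le Cd$. If $\Gamma(y)+t<r$, Lemma 2.1 with $c=r>0$ would give

$$
t\le\omega(Cd)-\langle\xi,y-x\rangle,
$$

that is, $\varepsilon\le\omega(Cd)$, which is false. Hence $\Gamma(y)-r\ge-t=\langle\xi,y-x\rangle-\varepsilon$. Now let $\varepsilon\downarrow\omega(Cd)$. □

**Theorem 3.1** *Let $S$ be closed and $U$ bounded and convex. If $x\notin S$ and $r:=\Gamma_{S|U}(x)<\infty$, then*

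$$
\partial^F\Gamma_{S|U}(x)=N^F_{S(r)}(x)\cap\{\xi\in X^*:\Im_U(-\xi)=1\}.
$$

*Proof* By Section 2 we may assume that $0\in U$. If $\xi$ belongs to the right-hand side, then (3.2) holds, and its error term is $o(\|y-x\|)$ by (3.1). Thus $\xi\in\partial^F\Gamma(x)$.

Conversely, let $\xi\in\partial^F\Gamma(x)$. Since $\Gamma\le\Gamma(x)$ on $S(r)$, (2.1) gives $\xi\in N^F_{S(r)}(x)$. Fix $\sigma>0$. For small $t\ne0$ of either sign, apply Lemma 2.1 with $y=x$ and $c=r+t+t^2>0$. By (2.1), every $z$ occurring in (2.2) satisfies

$$
\langle\xi,z-x\rangle\le\Gamma(z)-r+\sigma\|z-x\|\le t+t^2+\sigma M|t|.
$$

Therefore

$$
t\,\big(\Im_U(-\xi)-1\big)\le t^2+\sigma M|t|.
$$

Dividing by $|t|$ and letting $t\to0$ from each side gives $|\Im_U(-\xi)-1|\le\sigma M$. Since $\sigma$ is arbitrary, $\Im_U(-\xi)=1$. □

## 4 The proximal subdifferential of the minimal time function

The proximal formula needs no further estimate.

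**Theorem 4.1** *Let $S$ be closed and $U$ bounded and convex. If $x\notin S$ and $r:=\Gamma_{S|U}(x)<\infty$, then*

$$
\partial^P\Gamma_{S|U}(x)=N^P_{S(r)}(x)\cap\{\xi\in X^*:\Im_U(-\xi)=1\}.
$$

*Proof* Again we may assume that $0\in U$. If $\xi$ belongs to the right-hand side, it is also a Fréchet normal, so (3.2) holds. The error term is now $O(\|y-x\|^2)$ by (3.1), and so $\xi\in\partial^P\Gamma(x)$.

Conversely, let $\xi\in\partial^P\Gamma(x)$. Since $\Gamma\le\Gamma(x)$ on $S(r)$, (2.1) gives $\xi\in N^P_{S(r)}(x)$. Since $\xi\in\partial^F\Gamma(x)$, Theorem 3.1 gives $\Im_U(-\xi)=1$. □

## References

Statement numbers for [3,6,7] refer to the arXiv versions.

1. Colombo, G., Wolenski, P.R.: The subgradient formula for the minimal time function in the case of constant dynamics in Hilbert space. J. Global Optim. **28**, 269–282 (2004)
2. Colombo, G., Wolenski, P.R.: Variational analysis for a class of minimal time functions in Hilbert spaces. J. Convex Anal. **11**, 335–361 (2004)
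3. Cuong, D.V., Mordukhovich, B.S., Nam, N.M., Wells, M.: Convex analysis of minimal time and signed minimal time functions. arXiv:2010.10736 (2020)
4. Ivanov, G.E., Thibault, L.: Infimal convolution and optimal time control problem I: Fréchet and proximal subdifferentials. Set-Valued Var. Anal. **26**, 581–606 (2018)
5. Jiang, Y., He, Y.: Subdifferentials of a minimal time function in normed spaces. J. Math. Anal. Appl. **358**, 410–418 (2009)
6. Mordukhovich, B.S., Nam, N.M.: Subgradients of minimal time functions under minimal requirements. J. Convex Anal. **18**, 915–947 (2011). arXiv:1009.1585
7. Nam, N.M., Cuong, D.V.: Subgradients of minimal time functions without calmness. arXiv:1705.07555 (2017)
8. Nguyen, L.V., Qin, X.: The minimal time function associated with a collection of sets. ESAIM Control Optim. Calc. Var. **26**, Article 93 (2020)
9. Sun, S., He, Y.: Exact characterization for subdifferentials of a special optimal value function. Optim. Lett. (2017). doi:10.1007/s11590-017-1122-0
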